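\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\SPC}{\mathrm{SPC}}
\newcommand{\MISE}{\mathrm{MISE}}

\begin{document}
\title{\textbf{A Short Proof of the Posterior Contraction Rate for Linear Severely Ill-posed Inverse Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} Agapiou, Stuart and Zhang determined the logarithmic rate of posterior contraction for a linear inverse problem with exponentially decaying singular values, Gaussian noise and a scaled Gaussian prior. We prove their theorem, for the full range of parameters and scalings, in a few lines. The expected squared error is split at an explicit frequency, chosen so low that the prior has negligible weight below it. Above it, only the tails of the truth and of the prior are needed. No transcendental equation is solved, no exponential sum or integral is estimated, and only a lower bound on the singular values is used. We also give short proofs of the accompanying estimate for the posterior covariance and of the upper bounds for the error in the posterior mean.

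\section{Introduction}\label{s:1}

Suppose that an element $u$ of a real, separable, infinite dimensional Hilbert space $H$ is to be recovered from the observation
\begin{equation}\label{model}
d=\Lc u+\frac{1}{\sqrt n}\,\xi ,
\end{equation}
where $\xi$ is Gaussian noise and $\Lc:H\to H$ is linear, compact and injective. We are concerned with the severely ill-posed case, in which the $j$th singular value of $\Lc$ is of order $\exp(-sj^b)$. A Gaussian prior is placed on $u$, and the question is how fast the posterior concentrates around the truth as $n\to\infty$.

For algebraically decaying singular values this question was studied in \cite{KVZ11,ALS13}. Knapik, van der Vaart and van Zanten \cite{KVZ13} answered it for the backward heat equation in white noise, where $b=2$. Agapiou, Stuart and Zhang \cite[Theorem 4.3]{ASZ14} answered it for all $s,b>0$, allowing coloured noise, and this is the theorem we reprove. Both papers write the expected squared error as three series and split them at the frequency where prior and data carry equal weight. This frequency is the root of a transcendental equation. Once it has been located, sums of terms $j^c\exp(\pm aj^b)$ must be estimated on either side of it. In \cite{ASZ14} this takes four technical lemmas and a distinction between $b<1$ and $b\geq1$. The same route is followed in \cite{GVY18} for discrete observations.

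Later work has approached the problem through regularization theory. Lin, Lu and Math\'e \cite{LLM15} pointed out that the variance of the posterior mean is at most the trace of the posterior covariance, which disposes of one of the three series. Agapiou and Math\'e \cite{AM14}, and Math\'e \cite{Mat19} for non-commuting operators, bound the bias by means of a function linking the prior covariance to the forward operator. To obtain an explicit rate from their general theorems one must still invert this function asymptotically and estimate the trace. The methods of Ray \cite{Ray13} and of Knapik and Salomond \cite{KS18} do not need conjugacy. In the severely ill-posed case, however, the first gives a slower rate for undersmoothing priors and the second is applied to truncated priors; see \cite[Section 3.3]{KS18}.

Our proof never locates the frequency at which prior and data balance. If $\lambda$ is the regularization parameter, then in the $j$th coordinate the posterior gives the prior a weight $w_j\in(0,1)$, and
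\[
w_j\leq\sqrt\lambda\qquad\text{for all $j$ up to a small multiple $J$ of }(\ln\lambda^{-1})^{1/b}.
\]
Since $\sqrt\lambda$ is negligible against any logarithmic rate, these coordinates can be discarded together, with no exponential sum to evaluate. What remains is bounded by the tails of the truth and of the prior beyond $J$. These are bounded by powers of $J$, so splitting early costs only a constant. That an early cut-off is harmless under severe ill-posedness is familiar from the choice of bandwidth in deconvolution \cite{Fan91}, and it appears in the choice of truncation level in \cite[Section 3.3]{KS18}. Here it is used only in the analysis, and the prior is left untouched. The reduction to three series is that of \cite{KVZ11,KVZ13,ASZ14}, and we also use the observation of \cite{LLM15}; both are derived below.

Section \ref{s:2} fixes the setting and Section \ref{s:3} computes the posterior. Section \ref{s:4} begins with the contraction theorem, Theorem \ref{t:rate}, whose proof uses nothing that follows it. Theorems \ref{t:trace} and \ref{t:mise} are supplements. They treat the finer estimates from which the rate is deduced in \cite{ASZ14}, and Remark \ref{r} compares the statements. Section \ref{s:5} applies the argument to the Helmholtz and heat equations.

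\section{Notation and Problem Setting}\label{s:2}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$. Given the orthonormal basis $\{\varphi_j\}_{j\ge1}$ of Assumption \ref{a} below, we set $u_j=\langle u,\varphi_j\rangle$ and
\[
\|u\|_\gamma^2=\sum_{j}j^{2\gamma}u_j^2,\qquad H^\gamma=\{u\in H:\|u\|_\gamma<\infty\}.
\]
The relation $x\lesssim y$ means that $x\leq My$ with $M$ independent of $j$, $n$, the parameter $\lambda$ and the truth $u^\dagger$ introduced below. We write $x\asymp y$ if $x\lesssim y\lesssim x$. Estimates involving $\lambda$ are asserted for all sufficiently small $\lambda$.

\subsection{Bayesian setting}

In (\ref{model}) the unknown has prior $N(0,\tau^2\C_0)$, where $\tau>0$, and is independent of $\xi\sim N(0,\C_1)$. Both covariance operators are bounded, self-adjoint and positive definite, and $\C_0$ is trace class. The noise need not lie in $H$, and (\ref{model}) is understood coordinatewise. We denote the posterior by $\mu^d$ and put
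\[
\lambda=\frac1{n\tau^2}.
\]
Let $\E$ denote expectation over data generated by (\ref{model}) with $u$ equal to a fixed truth $u^\dagger$. The posterior \emph{contracts at the rate} $\epsilon_n$ if
\begin{equation}\label{def}
\E\,\mu^d\{u:\|u-u^\dagger\|\geq M_n\epsilon_n\}\to0\qquad\text{whenever }M_n\to\infty .
\end{equation}

\subsection{Model assumptions}

We work under \cite[Assumption 2.1]{ASZ14}, in the relaxed form allowed by Remark 2.3 of that paper.

\begin{assumption}\label{a}
The operators $\Lc$, $\C_0$, $\C_1$ commute, and $\{\varphi_j\}$ is an orthonormal basis of common eigenvectors of $\Lc^*\Lc$, $\C_0$, $\C_1$. Their respective eigenvalues $l_j^2$, $c_{0j}$, $c_{1j}$ are positive and satisfy
\[
l_j\asymp\exp(-sj^b),\qquad c_{0j}\asymp j^{-2\alpha},\qquad c_{1j}\asymp j^{-2\beta},
\]
where $s,b>0$, $\alpha>\frac12$ and $\beta\geq0$. The truth $u^\dagger$ lies in $H^\gamma$, where $\gamma>0$.
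\end{assumption}

\section{Characterization of the Posterior}\label{s:3}

The vectors $\psi_j=\Lc\varphi_j/l_j$ are orthonormal and satisfy $\C_1\psi_j=c_{1j}\psi_j$. They form a basis, since $\Lc$ maps each of the finite dimensional eigenspaces of $\C_0$ onto itself. In this basis the data are
\[
d_j=l_ju_j+n^{-1/2}\xi_j,\qquad u_j\sim N(0,\tau^2c_{0j}),\quad \xi_j\sim N(0,c_{1j}),
\]
with all the $u_j$ and $\xi_j$ independent. The posterior is therefore the product of the scalar posteriors. Define
\begin{equation}\label{w}
\rho_j=\frac{l_j^2c_{0j}}{c_{1j}},\qquad w_j=\frac{\lambda}{\lambda+\rho_j}\in(0,1).
\end{equation}
Completing the square shows that $u_j$ has posterior precision $(\tau^2c_{0j})^{-1}+nl_j^2/c_{1j}=(\tau^2c_{0j}w_j)^{-1}$, and that
\begin{equation}\label{post}
u_j\,|\,d\ \sim\ N(m_j,\ \tau^2c_{0j}w_j),\qquad m_j=(1-w_j)\frac{d_j}{l_j}.
\end{equation}
When the data come from $u^\dagger$, the variable $d_j/l_j$ has mean $u_j^\dagger$ and variance $c_{1j}/(nl_j^2)=\tau^2c_{0j}w_j/(1-w_j)$. Hence
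\begin{equation}\label{err}
\E(m_j-u_j^\dagger)^2=w_j^2(u_j^\dagger)^2+\tau^2c_{0j}w_j(1-w_j).
\end{equation}
Both (\ref{err}) and the variances in (\ref{post}) are summable in $j$, so $\mu^d$ is almost surely a Gaussian measure $N(m,\C)$ on $H$.

\section{Posterior Contraction}\label{s:4}

By Markov's inequality, (\ref{def}) holds as soon as the squared posterior contraction $\SPC=\E\int\|u-u^\dagger\|^2\mu^d(du)$ is $O(\epsilon_n^2)$. From (\ref{post}) and (\ref{err}) we have $\SPC=B+V+\Tr(\C)$, where
\begin{equation}\label{three}
B=\sum_jw_j^2(u_j^\dagger)^2,\quad V=\tau^2\sum_jc_{0j}w_j(1-w_j),\quad \Tr(\C)=\tau^2\sum_jc_{0j}w_j .
\end{equation}
The following is \cite[Theorem 4.3]{ASZ14}.

\begin{theorem}[Rate of Contraction]\label{t:rate}
Let Assumption \ref{a} hold and let $\tau=\tau(n)$ satisfy $n\tau^2\to\infty$. Then, uniformly over $u^\dagger$ in bounded subsets of $H^\gamma$, the posterior contracts at the rate
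\begin{equation}\label{rate}
\epsilon_n=\big(\ln(n\tau^2)\big)^{-\gamma/b}+\tau\big(\ln(n\tau^2)\big)^{-(\alpha-\frac12)/b}.
\end{equation}
In particular it contracts at the rate $(\ln n)^{-\min\{\gamma,\alpha-\frac12\}/b}$ if $\tau\equiv1$, and at the rate $(\ln n)^{-\gamma/b}$ if $n^{-\frac12+\sigma}\lesssim\tau\lesssim(\ln n)^{(\alpha-\gamma-\frac12)/b}$ for some $\sigma>0$.
\end{theorem}

\begin{proof}
Since $\ln\rho_j=O(j^b)$, there is a constant $K>0$ such that
\begin{equation}\label{K}
\rho_j\geq\exp(-Kj^b)\qquad\text{for all }j\geq1.
\end{equation}
Let $J=\big(\frac1{2K}\ln\lambda^{-1}\big)^{1/b}$, so that $\exp(-KJ^b)=\sqrt\lambda$. Then
\begin{equation}\label{low}
w_j\leq\lambda/\rho_j\leq\sqrt\lambda\qquad\text{for }j\leq J.
\end{equation}
Inserting this in (\ref{three}), and using $w_j\leq1$ for $j>J$, we obtain
\begin{align}
B&\leq\lambda\|u^\dagger\|^2+\sum_{j>J}(u_j^\dagger)^2\ \lesssim\ J^{-2\gamma}\|u^\dagger\|_\gamma^2,\label{B}\\
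V\leq\Tr(\C)&\leq\tau^2\sqrt\lambda\,\Tr(\C_0)+\tau^2\sum_{j>J}c_{0j}\ \lesssim\ \tau^2J^{1-2\alpha},\label{T}
\end{align}
because $\sqrt\lambda=\exp(-KJ^b)$ decays faster than every power of $J$. As $J\asymp(\ln(n\tau^2))^{1/b}$, this gives $\SPC\lesssim(1+\|u^\dagger\|_\gamma^2)\epsilon_n^2$, which proves (\ref{rate}).

The case $\tau\equiv1$ follows by substitution. In the other case the lower bound on $\tau$ gives $\ln(n\tau^2)\gtrsim\ln n$. With the upper bound on $\tau$, this makes both terms of (\ref{rate}) at most a constant times $(\ln n)^{-\gamma/b}$.
\end{proof}

This completes the proof of the main result. We now turn to the individual terms of the SPC. The next theorem contains \cite[Theorem 4.2]{ASZ14}, and shows that only constants were lost by splitting early.

\begin{theorem}[Trace of $\C$ and Bias]\label{t:trace}
Under Assumption \ref{a},
\[
\Tr(\C)\asymp\tau^2(\ln\lambda^{-1})^{-(2\alpha-1)/b},\qquad \sup_{\|u^\dagger\|_\gamma\leq1}B\asymp(\ln\lambda^{-1})^{-2\gamma/b}.
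\]
Consequently $\sup_{\|u^\dagger\|_\gamma\leq1}\SPC\asymp\epsilon_n^2$, with $\epsilon_n$ as in (\ref{rate}).
\end{theorem}

\begin{proof}
The upper bounds are (\ref{B}) and (\ref{T}). Let $J'=\lceil(s^{-1}\ln\lambda^{-1})^{1/b}\rceil\asymp J$. Since $\rho_j\leq\exp(-sj^b)$ for large $j$, for small $\lambda$ we have
\begin{equation}\label{high}
\rho_j\leq\lambda,\quad\text{and so}\quad w_j\geq\tfrac12,\qquad\text{for }j\geq J'.
\end{equation}
Thus $\Tr(\C)\geq\frac12\tau^2\sum_{j\geq J'}c_{0j}\gtrsim\tau^2J^{1-2\alpha}$, and the choice $u^\dagger=(J')^{-\gamma}\varphi_{J'}$ gives $B\geq\frac14(J')^{-2\gamma}$.
\end{proof}

The mean integrated squared error is $\MISE=\E\|m-u^\dagger\|^2=B+V$. To estimate it we improve on the bound $V\leq\Tr(\C)$ by comparing $V$ with a telescoping series.

\begin{theorem}[MISE]\label{t:mise}
Let Assumption \ref{a} hold and put $\kappa=\max\{1-b,0\}$. Then
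\begin{equation}\label{mise}
\sup_{\|u^\dagger\|_\gamma\leq1}\MISE\ \lesssim\ \tau^2(\ln\lambda^{-1})^{-(2\alpha-\kappa)/b}+(\ln\lambda^{-1})^{-2\gamma/b}.
\end{equation}
If $b\leq1$, the two sides are of the same order.
\end{theorem}

\begin{proof}
By Theorem \ref{t:trace} it suffices to show that $V\lesssim\tau^2J^{\kappa-2\alpha}$, and that the reverse bound holds if $b\leq1$. Multiplying $\rho_j$ by a factor in $[M^{-1},M]$ multiplies $w_j$ and $1-w_j$ by factors in the same interval. We may therefore assume that $\rho_j=j^{2\beta-2\alpha}\exp(-2sj^b)$, and choose $K$ for this sequence. By the mean value theorem,
\begin{equation}\label{ratio}
\ln(\rho_j/\rho_{j+1})=(2sb+o(1))\,j^{b-1}.
\end{equation}
So for large $j$ we have $\rho_{j+1}<\rho_j$ and $1-\rho_{j+1}/\rho_j\asymp j^{-\kappa}$, and (\ref{w}) gives
\begin{equation}\label{tele}
w_j(1-w_j)\leq w_{j+1}(1-w_j)=\frac{w_{j+1}-w_j}{1-\rho_{j+1}/\rho_j}\asymp j^\kappa(w_{j+1}-w_j).
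\end{equation}
We use (\ref{low}) for $j\leq J$ and (\ref{tele}) for $j>J$. Since $\kappa<2\alpha$,
\[
\tau^{-2}V\lesssim\sqrt\lambda+J^{\kappa-2\alpha}\sum_{j>J}(w_{j+1}-w_j)\lesssim J^{\kappa-2\alpha}.
\]
If $b\leq1$, then $w_{j+1}/w_j\leq\rho_j/\rho_{j+1}\lesssim1$ for large $j$, so the inequality in (\ref{tele}) can be reversed up to a constant. Summing over $\lfloor J\rfloor\leq j<J'$ and using (\ref{low}) and (\ref{high}), we find
\[
\tau^{-2}V\gtrsim J^{\kappa-2\alpha}\big(w_{J'}-w_{\lfloor J\rfloor}\big)\geq J^{\kappa-2\alpha}\big(\tfrac12-\sqrt\lambda\big).\qedhere
\]
\end{proof}

\begin{remark}\label{r}\leavevmode
\begin{itemize}
\item[i)] The proof of Theorem \ref{t:rate} uses the eigenvalues only through (\ref{K}) and $c_{0j}\lesssim j^{-2\alpha}$. It needs no upper bound on the $l_j$ and no monotonicity. The parameters $s$ and $\beta$ enter only through $K$, which explains their absence from the rate.

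\item[ii)] Since $\tau^2=1/(n\lambda)$, estimate (\ref{mise}) gives both upper bounds of \cite[Theorem 4.1]{ASZ14}. For $b\geq1$ that theorem also states a matching lower bound, which plays no part in the contraction theorem and needs two qualifications.

First, it cannot hold for every fixed truth. If $u^\dagger=0$, $\tau=1$ and $\gamma<\alpha$, then $\MISE=V\lesssim J^{-2\alpha}=o(J^{-2\gamma})$. This is why we take a supremum.

Second, for $b>1$ the lower bound for the supremum holds when $\tau\lesssim J^{\alpha-\gamma}$, by Theorem \ref{t:trace}, but can fail otherwise. Indeed, (\ref{ratio}) is then valid under Assumption \ref{a} itself. Take $\lambda=\sqrt{\rho_i\rho_{i+1}}$ with $i$ large, so that $J\asymp i$. For every $j$,
\[
w_j(1-w_j)\leq\min\{\lambda/\rho_j,\ \rho_j/\lambda\}\leq\sqrt{\rho_{i+1}/\rho_i}\leq\exp(-si^{b-1}).
\]
With $n=\lceil i^{-2\alpha}/\lambda\rceil$ we have $\tau^2\asymp i^{2\alpha}$. As $i\to\infty$ the left side of (\ref{mise}) then tends to zero, while the right side is of order one.
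\end{itemize}
\end{remark}

\section{Example}\label{s:5}

The Cauchy problem for the Helmholtz equation is treated in \cite[Section 5]{ASZ14} on a rectangle, where the singular values are explicit. By Remark \ref{r} i), the cross-section may be any nonempty bounded open set $\Omega\subset\mathbb R^D$. Let $H=L^2(\Omega)$, and let $0<\nu_1\leq\nu_2\leq\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$, with orthonormal eigenfunctions $\varphi_j$. For $0\leq k^2<\nu_1$ consider
\[
\left\{
\begin{array}{ll}
\Delta v+k^2v=0 & \text{in }\Omega\times(0,1),\\
v=0 & \text{on }\partial\Omega\times(0,1),\\
v_y(\cdot,0)=0,\quad v(\cdot,1)=u & \text{in }\Omega,
\end{array}
\right.
\]
where $y$ is the last coordinate, and set $\Lc u=v(\cdot,0)$. Separation of variables gives $\Lc\varphi_j=l_j\varphi_j$ with
\[
l_j=\frac1{\cosh\sqrt{\nu_j-k^2}}\geq\exp(-\sqrt{\nu_j}).
\]
Comparison with a cube contained in $\Omega$, by the min-max principle, shows that $\nu_j\lesssim j^{2/D}$. If $\C_0\varphi_j=j^{-2\alpha}\varphi_j$ and $\C_1\varphi_j=j^{-2\beta}\varphi_j$, then (\ref{K}) holds with $b=1/D$, and hence so do the conclusions of Theorem \ref{t:rate}. No finer information on the spectrum is required.

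For the backward heat equation on $\Omega$ at time $T>0$ we have $l_j=\exp(-T\nu_j)$, and the same reasoning applies with $b=2/D$. It also applies, with $b=2$, on the unit circle, where $l_j=\exp(-T\lfloor j/2\rfloor^2)$. In this last case Assumption \ref{a} fails, since it would force $b=2$ and hence $l_{j+1}/l_j\to0$, whereas $l_{2j}=l_{2j+1}$.

\end{document}
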